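# QUASICONCAVE SCALARIZATION FOR $(C,C^{00})$-QUASICONCAVE FUNCTIONS: TWO CRITERIA OR TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Much of vector optimization rests on replacing a vector objective by scalar objectives with the same kind of concavity. Weighted sums do this for concave problems. Max-min functions do it for the $C$-quasiconcave functions of Luc [8], whose scalar description is well understood [1].

The $(C,C)$-quasiconcave and $(C,C^{00})$-quasiconcave functions of Cambini [3] form larger classes, since they are constrained only between comparable points. Cambini [2] proved that for continuous bicriteria functions these classes reduce to quasiconcavity and strict quasiconcavity of two scalar functions, and he showed that the first of these reductions fails with three criteria.

His example says only that the given criteria need not be quasiconcave. For optimization, the question is whether *some* quasiconcave objectives produce the efficient points of $f$ over every convex feasible set.

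Our main result, Theorem 4.2, determines the dimensions in which they always do. Let $C\subset\mathbb R^m$ be any closed, convex, pointed cone with nonempty interior, and consider the continuous $(C,C^{00})$-quasiconcave functions on compact convex subsets of $\mathbb R^n$. *All these functions admit such a family of quasiconcave objectives if and only if $\min\{m,n\}\le 2$.*

The case $m=2$ follows from Cambini's theorem. For $n=2$ and arbitrary $m$ we construct a family of new objectives, which may be infinite. For $m,n\ge3$ we find a $C^2$-open set of functions, containing polynomials, for which not even one upper semicontinuous quasiconcave objective selects only efficient points. No change of criteria or of ordering cone reduces these problems to continuous problems in Luc's class.

The obstruction in these examples is global. In all dimensions, a $C^2$ function satisfying a strict second order form of $(C,C)$-quasiconcavity is locally scalarized by strongly concave functions $\Phi\circ f$ with $\Phi$ increasing (Theorem 5.1), and our examples satisfy this condition everywhere.

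The closest work outside vector optimization concerns incomplete preferences. Difficulties in passing from a convex incomplete preference to a convex complete one go back to Mas-Colell [10]. Scapparone [16] and Quah and Tang [13] characterize the abstract relations that have a convex completion. Their criterion does not say for which $m$ and $n$ it is forced by the generalized concavity of $f$. The role of two variables is analogous to that of two commodities in revealed preference theory [6, 15].

## 2. Definitions and preliminary results

Throughout, $C\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior $C^{00}$, and $C^+$ is its positive polar. For $f:S\to\mathbb R^m$, with $S\subseteq\mathbb R^n$ nonempty and convex, we write
$$x\preceq y\ \text{ if }\ f(y)\in f(x)+C,\qquad x\prec y\ \text{ if }\ f(y)\in f(x)+C^{00}.$$
When $f$ is continuous, the first relation is closed and the second is open. The function $f$ is called:

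- *$C$-quasiconcave* [8] if $\{x\in S: f(x)\in z+C\}$ is convex for every $z\in\mathbb R^m$;
- *$(C,C)$-quasiconcave* [3] if $x\preceq y$, $x\ne y$, implies $x\preceq z$ for all $z\in(x,y)$;
- *$(C,C^{00})$-quasiconcave* [3] if $x\preceq y$, $x\ne y$, implies $x\prec z$ for all $z\in(x,y)$.

For a convex set $X\subseteq S$, let $E(f,X)$ be the set of weakly efficient points, that is, of those $x\in X$ for which no $y\in X$ satisfies $x\prec y$. If $f$ is $(C,C^{00})$-quasiconcave and $x\in E(f,X)$, then $x\preceq y\in X$ forces $y=x$. In this class, therefore, efficiency and weak efficiency coincide.

**Definition 2.1** An upper semicontinuous function $u:S\to\mathbb R$ is a *scalarization* of $f$ if
$$\operatorname{argmax}_X u\subseteq E(f,X)\quad\text{for every convex }X\subseteq S.$$
A family $\mathcal U$ of scalarizations is *complete* if
$$E(f,X)=\bigcup_{u\in\mathcal U}\operatorname{argmax}_X u\quad\text{for every convex }X\subseteq S.$$

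The same functions must serve for all feasible sets. For a single $X$, the functions $-|x-\bar x|$ with $\bar x\in E(f,X)$ would trivially do. We do not require $u$ to be a function of $f$.

**Remark 2.1** Let $m=2$ and let $d_1,d_2$ generate $C^+$. By [2, Theorem 3.2], a continuous $f$ is $(C,C^{00})$-quasiconcave if and only if $d_1^Tf$ and $d_2^Tf$ are strictly quasiconcave. In that case the functions
$$u_{\bar x}(x)=\min_i d_i^T(f(x)-f(\bar x)),\qquad \bar x\in S,$$
form a complete family of continuous quasiconcave scalarizations. Indeed, they increase strictly with respect to $\prec$, and $u_{\bar x}(x)>0$ means $\bar x\prec x$. The case $m=1$ is immediate.

**Definition 2.2** An oriented segment $[a,b]\subseteq S$ is an *ascent segment* if $a+s(b-a)\prec a+s'(b-a)$ whenever $0\le s<s'\le1$. A set $O\subseteq S$ is an *upper set* if $x\in O$ and $x\preceq y$ imply $y\in O$.

**Lemma 2.1** *Let $f$ be continuous and $(C,C^{00})$-quasiconcave. Then:*

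*i) if $x\prec y$, then $[x,z]$ is an ascent segment for all $z\in(x,y)$ close to $x$;*

*ii) if $[a,b]$ is an ascent segment, $w\in S$ and $a\in[w,b]$, then $[w,b]$ is an ascent segment;*

*iii) if $y\in\operatorname{conv}\{z: x\prec z\}$, then $x\prec x+t(y-x)$ for all small $t>0$;*

*iv) the closure in $S$ of an upper set is an upper set;*

*v) an upper semicontinuous $u$ is a scalarization if and only if $u(a)<u(b)$ for every ascent segment $[a,b]$.*

**Proof** The definition of $(C,C^{00})$-quasiconcavity gives at once:
$$\text{if } z\in(x,y] \text{ and } x'\prec y \text{ for all } x'\in[x,z), \text{ then } [x,z] \text{ is an ascent segment.}\tag{2.1}$$

i) This follows from (2.1) and the openness of $\prec$.

ii) Put $x_s=w+s(b-w)$. Let $s_0$ be the infimum of those $s\in[0,1)$ such that $x_r\prec b$ for all $r\in[s,1)$; such $s$ exist by hypothesis. By continuity $x_{s_0}\preceq b$, so $x_{s_0}\prec x_r\prec b$ for $r\in(s_0,1)$. Thus $x_{s_0}\prec b$, and openness forces $s_0=0$. Now apply (2.1).

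iii) Let $D$ be the cone of vectors $v$ such that $x+tv\in S$ and $x\prec x+tv$ for some $t>0$, and hence for all smaller $t>0$. It suffices to show that $D$ is closed under addition. Let $v,w\in D$. After a common rescaling we may assume $x\prec x+w$. For small $\varepsilon>0$ we have $x\prec x+\varepsilon v\prec x+w$. The point $x+\frac{\varepsilon}{1+\varepsilon}(v+w)$ lies in $(x+\varepsilon v,x+w)$, so $v+w\in D$.

iv) Let $O$ be an upper set, $x\in\operatorname{cl}O$, $x\preceq y$ and $x\ne y$. Every $z\in(x,y)$ satisfies $x\prec z$, hence $x'\prec z$ for some $x'\in O$. So $(x,y)\subseteq O$ and $y\in\operatorname{cl}O$.

v) The only efficient point of an ascent segment $[a,b]$ is $b$. A scalarization attains its maximum on $[a,b]$, and can do so only at $b$. The converse follows from i). ❑

## 3. Scalarization in the two-variable case

In this section the number of criteria is arbitrary. We first note that the theorem below does not extend to the class of $(C,C)$-quasiconcave functions.

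**Example 3.1** Let $S=[0,4]^2$, $C=\mathbb R^3_+$, $a=(3,1)$, $b=(1,3)$, and
$$f(x)=(x_1,x_2,h(x)),\qquad h(x)=\max\{0,\tfrac12-|x-a|,\tfrac12-|x-b|\}.$$
A segment with nonnegative direction meets at most one of the two discs where $h>0$, so $h$ is quasiconcave on it. Hence $f$ is $(C,C)$-quasiconcave.

Since $0\prec a$ and $0\prec b$, any scalarization $u$ exceeds $u(0)$ somewhere on $(0,a]$ and somewhere on $(0,b]$. If $u$ is quasiconcave, it then exceeds $u(0)$ somewhere on the diagonal $X=\{x\in S:x_1=x_2\}$. But $0\in E(f,X)$, because $h=0$ on $X$. So no family of quasiconcave scalarizations is complete.

The first step of the construction works in every dimension. It uses an infimum of costs over chains, a device familiar from the construction of Lyapunov functions [12].

**Lemma 3.1** *Let $S\subset\mathbb R^n$ be compact and convex, let $f:S\to\mathbb R^m$ be continuous and $(C,C^{00})$-quasiconcave, and let $\bar x\in S$. There exist a continuous $g:S\to\mathbb R$ and a point $\hat x\in S$ such that:*

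*a) $g(\bar x)\ge0$, and $g(y)>0$ implies $\bar x\prec y$;*

*b) every nonempty set $\{g>t\}$ is connected;*

*c) every $a\neq\hat x$ lies in the closure of $\{g>g(a)\}$;*

*d) $x\prec y$ implies $g(x)<g(y)$.*

**Proof** Define the cost of a step from $x$ to $y$ by
$$c(x,y)=\begin{cases}0&\text{if }x\preceq y,\\ |x-y|+\operatorname{diam}f([x,y])&\text{otherwise.}\end{cases}$$
For $z\in[x,y]$ we have
$$c(x,z)\le c(x,y),\qquad\text{and}\qquad c(x,z)\le c(x,y)-|z-y|\ \text{ if }c(x,y)>0.\tag{3.1}$$
By uniform continuity, $\omega(\delta)=\sup\{c(x,y):|x-y|\le\delta\}$ tends to $0$ with $\delta$.

Let $d(x,y)$ be the infimum of $\sum_j c(y_{j-1},y_j)$ over all finite chains in $S$ from $x$ to $y$. Then $d$ satisfies the triangle inequality and $d\le c$, so $d$ is continuous on $S\times S$. The distance from a convex cone is subadditive, whence
$$\operatorname{dist}(f(y)-f(x),C)\le d(x,y).\tag{3.2}$$
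In particular $d(x,y)=0$ if and only if $x\preceq y$. For $r>0$ the set $\{y:d(x,y)<r\}$ is an upper set containing $x$. It is connected, because by (3.1) it contains the whole polygonal path of any chain from $x$ of cost less than $r$.

We need one more property of $d$:
$$\text{if } d(x,a)>0,\ \text{ then } a\in\operatorname{cl}O,\ \text{ where } O=\{y:d(x,y)<d(x,a)\}.\tag{3.3}$$
Take $0<\delta<d(x,a)$ and a chain $x=y_0,\dots,y_k=a$ of cost less than $d(x,a)+\delta$. Let $j$ be the least index for which the part of the chain from $y_j$ to $a$ costs at most $\delta$. Then $j\ge1$ and $c(y_{j-1},y_j)>0$.

If $|y_j-y_{j-1}|\le\delta$, put $z=y_{j-1}$. Otherwise let $z\in[y_{j-1},y_j]$ be at distance $\delta$ from $y_j$. Stopping the chain at $z$ saves at least $\delta$, by the choice of $j$ in the first case and by (3.1) in the second. Hence $z\in O$, and also $d(z,a)\le\omega(\delta)+\delta$. Letting $\delta\to0$, compactness gives $z_0\in\operatorname{cl}O$ with $z_0\preceq a$. Lemma 2.1 iv) now proves (3.3).

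We can now define $g$. If $\bar x\in E(f,S)$, set $\hat x=\bar x$. Otherwise take $y$ with $\bar x\prec y$, take $p\in C^+\setminus\{0\}$, and let $\hat x$ maximize $p^Tf$ on $\{z:y\preceq z\}$; then $\bar x\prec\hat x$. In both cases $\hat x\in E(f,S)$. For $s\in[0,1]$ put
$$x_s=\bar x+s(\hat x-\bar x),\qquad \rho(s)=\operatorname{dist}\big(f(x_s)-f(\bar x),\ \mathbb R^m\setminus C^{00}\big),\qquad \eta(s)=s\min_{[s,1]}\rho .$$
The function $\eta$ is continuous, $\eta(0)=0$ and $\eta\le\rho$. It vanishes identically if $\hat x=\bar x$. Otherwise $\rho>0$ on $(0,1]$ and $\eta$ is strictly increasing. Set
$$g(y)=\max_{0\le s\le1}\big(\eta(s)-d(x_s,y)\big).$$
This function is continuous, and the sets $\{g>t\}$ are upper sets.

a) Taking $s=0$ gives $g(\bar x)\ge0$. If $g(y)>0$, then (3.2) gives $\operatorname{dist}(f(y)-f(x_s),C)<\rho(s)$ for some $s$. Therefore $f(y)-f(\bar x)\in C^{00}+C=C^{00}$.

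b) The set $\{g>t\}$ is the union of the connected sets $\{y:d(x_s,y)<\eta(s)-t\}$ over those $s$ with $\eta(s)>t$. Each of them contains its point $x_s$, and these points form a convex set.

c) Let $a\ne\hat x$ and $g(a)=\eta(s)-d(x_s,a)$. If $d(x_s,a)>0$, apply (3.3). If $d(x_s,a)=0$, then $x_s\preceq a$, so $x_s\ne\hat x$ by the efficiency of $\hat x$. Thus $s<1$, $\eta$ is strictly increasing, and $g(x_{s'})\ge\eta(s')>g(a)$ for $s'>s$. So $x_s\in\operatorname{cl}\{g>g(a)\}$, and Lemma 2.1 iv) applies.

d) If $x\prec y$, then $x\ne\hat x$. By c) there is $x'$ near $x$ with $g(x')>g(x)$ and $x'\prec y$. Hence $g(y)\ge g(x')>g(x)$. ❑

In the plane we can convexify the upper level sets of $g$ and still have a scalarization.

**Theorem 3.1** *Let $S\subset\mathbb R^2$ be compact and convex, and let $f:S\to\mathbb R^m$ be continuous and $(C,C^{00})$-quasiconcave. Then $f$ has a complete family of continuous quasiconcave scalarizations.*

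**Proof** Fix $\bar x\in S$, take $g$ and $\hat x$ from Lemma 3.1, and define
$$u(y)=\max\Big\{\min_{i} g(a_i):\ a_1,a_2,a_3\in S,\ y\in\operatorname{conv}\{a_1,a_2,a_3\}\Big\}.$$
The maximum exists by compactness, and $u\ge g$. By Carathéodory's theorem,
$$\{u\ge t\}=\operatorname{conv}\{g\ge t\},\qquad \{u>t\}=\operatorname{conv}\{g>t\}.\tag{3.4}$$
So $u$ is quasiconcave and upper semicontinuous.

*Continuity.* Let $y=\sum\lambda_ia_i$ be a convex combination with $g(a_i)>t$. If $y$ is an extreme point of $S$, then $g(y)>t$, and $u>t$ near $y$. Otherwise $S$ coincides near $y$ with the plane, a half-plane or a line, so $(1-\varepsilon)y+\varepsilon S$ is a neighbourhood of $y$ in $S$ for $0<\varepsilon<1$. For small $\varepsilon$ we have $(1-\varepsilon)a_i+\varepsilon S\subseteq\{g>t\}$ for all $i$, and then $u>t$ on this neighbourhood. Hence $u$ is continuous.

*The function $u$ is a scalarization.* Let $[a,b]$ be an ascent segment, put $t=u(a)$, and assume for a contradiction that $u(b)\le t$. Write $A=\{g\ge t\}$ and $O=\{g>t\}$, so that $a\in\operatorname{conv}A$.

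By c), $\hat x$ is the only maximum point of $g$, and $a\neq\hat x$ by d). Hence $t<g(\hat x)$, and c) gives $A=\operatorname{cl}O$.

Let $\ell$ be the line through $a$ and $b$, oriented from $a$ to $b$. If some $w\in A\cap\ell$ came strictly before $b$, Lemma 2.1 ii) would give $w\prec b$, and so $u(b)\ge g(b)>g(w)\ge t$. Therefore all points of $A\cap\ell$ lie at or beyond $b$.

It follows that $A$ has points strictly on both sides of $\ell$, since otherwise $a\in\operatorname{conv}A$ would imply $a\in\operatorname{conv}(A\cap\ell)$. The same is then true of $O$. By b), $O$ meets $\ell$ at a point $w$, and $b\in(a,w]$.

As $S$ has points on both sides of $\ell$, the segment $(a,w)$ lies in the interior of $S$. By continuity of $u$, its points near $w$ are interior points of the convex set $\{u>t\}=\operatorname{conv}O$. Moreover $a\in\operatorname{conv}A\subseteq\operatorname{cl}\operatorname{conv}O$. Consequently $(a,w]\subseteq\{u>t\}$, which contradicts $u(b)\le t$. By Lemma 2.1 v), $u$ is a scalarization.

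*Completeness.* Suppose $\bar x\in E(f,X)$. If some $y\in X$ had $u(y)>u(\bar x)\ge0$, then (3.4) and a) would give $y\in\operatorname{conv}\{z:\bar x\prec z\}$. By Lemma 2.1 iii), $\bar x$ would not be efficient in $X$. So $\bar x$ maximizes $u$ on $X$. Letting $\bar x$ range over $S$ gives a complete family. ❑

## 4. Three criteria and three variables

A quasiconcave function attains its minimum over a polytope at a vertex [9]. By Lemma 2.1 v), a continuous $(C,C^{00})$-quasiconcave function with a quasiconcave scalarization must therefore have the following property.

**(V)** *Every polytope $P\subseteq S$ has a vertex at which no ascent segment contained in $P$ ends.*

To violate (V) we use the standard fibration of $\mathbb R^3$ by skew lines (see [11]), with a small twist, and an antiprism with many vertices. The twist is small enough to preserve $(C,C^{00})$-quasiconcavity, yet the fibre through each vertex enters the antiprism.

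**Theorem 4.1** *Let $m\ge3$ and $n\ge3$. There exist a compact convex set $S\subset\mathbb R^n$ with nonempty interior and a nonempty set $\mathcal O$ of $C^2$ functions $\mathbb R^n\to\mathbb R^m$, open with respect to $C^2$ convergence on $S$, such that every $f\in\mathcal O$:*

*i) is $(C,C^{00})$-quasiconcave on $S$;*

*ii) violates (V), and so has no quasiconcave scalarization on $S$.*

*In particular, there are polynomial functions with these properties.*

**Proof** Fix $k\in C^{00}$ and $r>0$ such that $k+z\in C^{00}$ whenever $|z|\le r$. Since $C$ is pointed, there are $p_0$ and $\gamma>0$ with $p_0^Tk=1$ and $|z|\le\gamma\,p_0^Tz$ on $C$. Since $m\ge3$, there is a real linear isometry $L$ of $\mathbb C=\mathbb R^2$ into $p_0^\perp$. With $\beta=\gamma+|k|$ we have
$$Lw+sk\in C\ \Longrightarrow\ |w|\le\beta s.\tag{4.1}$$
Choose an integer $N\ge10$ such that $\alpha=\pi/N$ satisfies $80\alpha\beta\le r$. Write $x=(\zeta,t,\xi)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ and let
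$$S=\{|\zeta|\le1,\ |t|\le1,\ |\xi|\le1\}.$$
Define
$$q=\cos\alpha+it\sin\alpha,\qquad w=\frac{\zeta}{q},\qquad \psi=-t^2-|\xi|^2-3t\operatorname{Re}(w^N),\qquad f=Lw+\varepsilon\psi k,$$
where $\varepsilon>0$ will be chosen below. On $S$ we have $\cos\alpha\le|q|\le1$. Since $\cos^N\alpha\ge1-\pi^2/(2N)\ge\frac12$, we also have $|w|^N\le2$ and $|q|^{-3}\le2$.

*Step 1: concavity between comparable points.* We claim that, for $x\in S$, $|v|=1$ and $l\ge0$ with $x+lv\in S$,
$$\int_0^1J_f(x+slv)\,v\,ds\in C\ \Longrightarrow\ -D^2f(z)(v,v)\in C^{00}\quad\forall z\in[x,x+lv].\tag{4.2}$$
Write $v=(\dot\zeta,\dot t,\dot\xi)$ and $\tau=(\dot t^2+|\dot\xi|^2)^{1/2}$, and let primes denote derivatives in the direction $v$. The number $\kappa=\dot\zeta q-i\zeta\dot t\sin\alpha$ is constant along the segment, and
$$w'=\frac{\kappa}{q^2},\qquad w''=-\frac{2i\dot t\kappa\sin\alpha}{q^3}.$$
Thus $|w'|\le2|\kappa|$ and $|w''|\le4\alpha\tau|\kappa|$. Differentiating $\psi$, we find a constant $M$, depending only on $N$, such that
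$$|\psi'|\le10\tau+M|\kappa|,\qquad \psi''\le-2\tau^2+M|\kappa|(\tau+|\kappa|).\tag{4.3}$$
Fix $\varepsilon$ so small that $20\beta\varepsilon M(1+20\beta\varepsilon)\le1$.

The mean of $w'$ over the segment is $\kappa/(q_0q_1)$, where $q_0,q_1$ are the values of $q$ at the endpoints. Its modulus is at least $|\kappa|$. Under the hypothesis of (4.2), formulas (4.1) and (4.3) therefore give $|\kappa|\le\beta\varepsilon(10\tau+M|\kappa|)$, whence
$$|\kappa|\le20\beta\varepsilon\tau .$$
In particular $\tau>0$, since otherwise $\kappa=0$ and $v=0$. It follows that $\psi''\le-\tau^2<0$ and
$$|w''|\le80\alpha\beta\varepsilon\tau^2\le r\varepsilon|\psi''|.$$
Hence $-f''=\varepsilon|\psi''|k-Lw''\in C^{00}$, and (4.2) is proved.

Property (4.2) implies i). Indeed, let $x\preceq y$, $x\ne y$ and $p\in C^+\setminus\{0\}$. Then $p^Tf$ is strictly concave on $[x,y]$ and $p^Tf(y)\ge p^Tf(x)$. So $p^Tf(z)>p^Tf(x)$ for $z\in(x,y)$. As $p$ is arbitrary, $x\prec z$.

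*Step 2: the polytope.* For $j$ modulo $2N$, put $\sigma=(-1)^j$ and
$$b_j=(e^{ij\alpha},\sigma,0),\qquad a_j=(e^{i(j-2\sigma)\alpha},-\sigma,0).$$
Let $P$ be the convex hull of the points $b_j$. Since $q=e^{\pm i\alpha}$ at $t=\pm1$, the segment $[a_j,b_j]$ is given by $\zeta=e^{i(j-\sigma)\alpha}q$, $|t|\le1$, $\xi=0$. On it $w$ is constant, $w^N=-\sigma$, and $\psi=-t^2+3\sigma t$. Consequently
$$J_f(z)(b_j-a_j)\in C^{00}\quad\forall z\in[a_j,b_j],\tag{4.4}$$
because this vector equals $\varepsilon(6-4\sigma t)k$. So $[a_j,b_j]$ is an ascent segment.

Put $\nu=e^{-i\sigma\alpha}$. We have
$$\nu^2-\nu=-i\sigma\tan(\alpha/2)\,(\nu+\nu^2),\qquad \nu^2-1=-2i\sigma\nu\sin\alpha,\qquad \nu^4-1=-2i\sigma\nu^2\sin2\alpha .$$
Since $a_j-b_{j-\sigma}=(e^{ij\alpha}(\nu^2-\nu),0,0)$, these identities give
$$a_j-b_j=(b_{j-\sigma}-b_j)+\frac{\tan(\alpha/2)}{2\sin\alpha}(b_{j-2\sigma}-b_j)+\frac{\tan(\alpha/2)}{2\sin2\alpha}(b_{j-4\sigma}-b_j).$$
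All the coefficients are positive, so the points of $[a_j,b_j]$ close to $b_j$ belong to $P$. Thus an ascent segment contained in $P$ ends at every vertex of $P$, which proves ii).

*Step 3: openness.* Statements i) and ii) were deduced from (4.2) and (4.4) alone. Let $\mathcal O$ be the set of $C^2$ functions satisfying these two conditions. Their parameters range over compact sets, and both $C$ and $\mathbb R^m\setminus C^{00}$ are closed. Hence a $C^2$ limit on $S$ of functions violating one of the conditions also violates it. So $\mathcal O$ is open, and by density it contains polynomials. ❑

We can now state the main result.

**Theorem 4.2** *Let $\mathcal F$ be the class of continuous $(C,C^{00})$-quasiconcave functions $f:S\to\mathbb R^m$, where $S$ ranges over the nonempty compact convex subsets of $\mathbb R^n$. The following statements are equivalent:*

*i) $\min\{m,n\}\le2$;*

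*ii) every $f\in\mathcal F$ has a complete family of continuous quasiconcave scalarizations;*

*iii) for every $f\in\mathcal F$ there is a nonempty family $\mathcal U$ of continuous quasiconcave criteria on $S$ with the same weakly efficient points as $f$. That is, for every convex $X\subseteq S$, a point $x\in X$ is in $E(f,X)$ if and only if no $y\in X$ satisfies $u(y)>u(x)$ for all $u\in\mathcal U$;*

*iv) every polynomial $f\in\mathcal F$ has at least one quasiconcave scalarization.*

**Proof** Remark 2.1 and Theorem 3.1 show that i) implies ii); for $n=1$, regard $S$ as a subset of the plane.

Assume ii) and let $\mathcal U$ be a complete family. A point of $E(f,X)$ maximizes some member of $\mathcal U$ on $X$. By Lemma 2.1 i), any other point of $X$ starts an ascent segment in $X$, and along it all members of $\mathcal U$ increase strictly. This gives iii).

Every member of a family as in iii) is a scalarization, so iii) implies iv). Finally, iv) implies i) by Theorem 4.1. ❑

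**Remark 4.1** Let $F:S\to\mathbb R^h$ be continuous and $K$-quasiconcave in Luc's sense, where $K$ is a closed, convex, pointed cone with an interior point $k$. Then $x\mapsto\max\{t:F(x)-tk\in K\}$ is a continuous quasiconcave scalarization of $F$. Hence, whatever $h$ and $K$ are, no such $F$ has the same weakly efficient points as a function of $\mathcal O$ on all convex subsets of $S$.

On an open domain, the failure of (V) is the only obstruction to the existence of one quasiconcave scalarization. This follows from two known results.

The first is due to Scapparone [16], in the form given in [13, Theorem 1 and Remark 4]. Let $R$ be a relation on a convex set, and suppose that every nonempty finite subset $A$ contains a point $y$ such that $yRx$ holds for no $x\in\operatorname{conv}A$. Then $R$ is contained in the strict part of a complete preorder with convex upper contour sets.

The second is Rader's theorem [5, Theorem 2.1]: a complete preorder with closed upper contour sets on a second countable space is represented by an upper semicontinuous function. The passage to closures below follows [5, Lemma 2.6].

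**Theorem 4.3** *Let $S\subseteq\mathbb R^n$ be open and convex, and let $f:S\to\mathbb R^m$ be continuous and $(C,C^{00})$-quasiconcave. Then $f$ has a quasiconcave scalarization if and only if (V) holds.*

**Proof** Only sufficiency remains to be shown. Let $yRx$ mean that $[x,y]$ is an ascent segment. By (V), Scapparone's theorem gives a complete preorder $\ge^*$ with convex upper contour sets whose strict part contains $R$.

The sets $A_z=S\cap\operatorname{cl}\{y:y\ge^*z\}$ are convex and totally ordered by inclusion. Declare $y$ at least as good as $x$ when every $A_z$ containing $x$ contains $y$. This is a complete preorder whose upper contour sets are convex and closed in $S$. It is therefore represented by an upper semicontinuous quasiconcave function $u$.

Let $[a,b]$ be an ascent segment with midpoint $z$. Then $b\in A_z$. For $a'$ near $a$, the point $b'=2z-a'$ lies in $S$, and by compactness $x\prec b'$ for all $x\in[a',z]$. By (2.1), $zRa'$. Hence $a\notin A_z$, so $u(a)<u(b)$, and Lemma 2.1 v) applies. ❑

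## 5. Local scalarization and concavity

Let $f$ be of class $C^2$ near $x_0\in\mathbb R^n$, and put $J=J_f(x_0)$. We consider the condition
$$v\ne0,\quad Jv\in C,\quad p\in C^+\setminus\{0\},\quad p^TJv=0\quad\Longrightarrow\quad p^TD^2f(x_0)(v,v)<0.\tag{5.1}$$
For $m=1$ this is the classical sufficient condition for concavifiability; see [7].

Condition (5.1) implies that $f$ is $(C,C^{00})$-quasiconcave near $x_0$. Otherwise there would be distinct points $x_j\preceq y_j$ tending to $x_0$, and unit vectors $p_j\in C^+$, such that $p_j^Tf$ attains its minimum over $[x_j,y_j]$ at an inner point. A cluster point of $\big((y_j-x_j)/|y_j-x_j|,\ p_j\big)$ would violate (5.1).

The next lemma begins with the usual quadratic penalty argument of augmented Lagrangian theory. Such a penalty gives concavity only under stronger second order conditions [14], so we pass to a concave envelope and show that it keeps the required monotonicity.

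**Lemma 5.1** *Let $F\subseteq\mathbb R^m$ be a closed convex cone, $J$ an $m\times n$ matrix, and $H$ a quadratic form with $H(v)<0$ whenever $v\ne0$ and $Jv\in F$. There exist $\mu,\lambda>0$ and a function $\theta:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that $\nabla\theta(0)=0$, $\nabla\theta(z)\in F^+$ for all $z$, and*
$$\theta(z+h)\le\theta(z)+\nabla\theta(z)^Th-H(v)-2\mu|v|^2+\lambda|h-Jv|^2\qquad\forall z,h,v.\tag{5.2}$$

**Proof** Put
$$Q(v,z)=H(v)+2\mu|v|^2-\lambda|z-Jv|^2,\qquad G(v,z)=Q(v,z)-\lambda\operatorname{dist}(z,F)^2.$$
For $\lambda$ large and $\mu=1/\lambda$ we have $G\le0$. Otherwise, letting $\lambda\to\infty$, we would obtain a unit vector $(v,z)$ with $z=Jv\in F$ and $H(v)\ge0$, which is impossible.

Let $\hat G$ be the least concave majorant of $G$, so that $G\le\hat G\le0$. Its value at $(v,z)$ is the supremum of $\sum_j t_jG(v+v_j,z+z_j)$ over all finite convex combinations with $\sum_jt_j(v_j,z_j)=0$. Since $Q$ is quadratic, the cross terms cancel. Hence $\hat G(v,z)=Q(v,z)+\theta(z)$, where
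$$\theta(z)=\sup\sum_jt_j\big[Q(v_j,z_j)-\lambda\operatorname{dist}(z+z_j,F)^2\big]$$
does not depend on $v$.

This formula shows that $\theta(z+y)\ge\theta(z)$ for $y\in F$. It also shows that $\theta+\lambda|\cdot|^2$ is convex, because $|z|^2-\operatorname{dist}(z+z_j,F)^2$ is a supremum of affine functions of $z$. On the other hand, $\theta-\lambda|\cdot|^2=\hat G(0,\cdot)$ is concave. A function with these last two properties has a Lipschitz gradient [4, Corollary 3.3.8].

Monotonicity along $F$ now gives $\nabla\theta(z)\in F^+$. From $G\le\hat G\le0$ we get $|\theta(z)|\le\lambda|z|^2$, so $\nabla\theta(0)=0$. Finally, (5.2) is the gradient inequality for the concave function $\hat G$ at $(0,z)$, with increment $(v,h)$. ❑

**Theorem 5.1** *Let $f$ be of class $C^2$ near $x_0$, with $m$ and $n$ arbitrary. The following statements are equivalent:*

*i) condition (5.1) holds;*

*ii) there are $\mu>0$ and open balls $V$ and $W$, centred at $x_0$ and $f(x_0)$ and with $f(V)\subseteq W$, having the following property. For every $\bar x\in V$ and every unit vector $p\in C^+$ there is $\Phi:W\to\mathbb R$ with Lipschitz gradient such that*
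$$\nabla\Phi(W)\subseteq C^+\setminus\{0\},\qquad\nabla\Phi(f(\bar x))=p,$$
*and $u=\Phi\circ f$ is strongly concave:*
$$u(y)\le u(x)+\nabla u(x)^T(y-x)-\mu|y-x|^2\qquad\forall x,y\in V.\tag{5.3}$$

*When they hold, these functions $u$ form a complete family of scalarizations of $f$ on $V$.*

**Proof** i) $\Rightarrow$ ii). By compactness, it is enough to treat the unit vectors $p\in C^+$ near a fixed unit vector $p_0\in C^+$. Put $H(v)=\frac12p_0^TD^2f(x_0)(v,v)$.

On the compact set $\{v:|v|=1,\ H(v)\ge0,\ p_0^TJv=0\}$ we have $Jv\notin C$. So there are finitely many $p_1,\dots,p_k\in\operatorname{int}C^+$ such that each $v$ in this set satisfies $p_j^TJv<0$ for some $j$. Lemma 5.1 therefore applies to
$$F=\{z:\ p_0^Tz=0,\ p_j^Tz\ge0,\ j=1,\dots,k\},$$
and provides $\theta$, $\mu$ and $\lambda$.

The cone $F^+$ is generated by $\pm p_0,p_1,\dots,p_k$, and each of its elements is a nonnegative combination of linearly independent generators. Hence there is a constant $K$ such that every $y\in F^+$ can be written as
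$$y=y_0p_0+\sum_{j\ge1}y_jp_j,\qquad |y_0|\le K|y|,\qquad y_j\ge0\ \ (j\ge1).\tag{5.4}$$

Let $T=I+p_0(p-p_0)^T$. Then $T^Tp_0=p$, and $T^Tp_j\in C^+$ for $j\ge1$ when $p$ is near $p_0$. Define
$$\Phi(z)=p^Tz+\theta\big(T(z-f(\bar x))\big).$$
Clearly $\nabla\Phi(f(\bar x))=p$. Applying (5.4) to the gradient of $\theta$ gives
$$\nabla\Phi(z)=(1+y_0)p+\sum_{j\ge1}y_jT^Tp_j.$$
If $W$ is small, then $|y_0|<1$ for all $z\in W$ and $\bar x\in V$, so $\nabla\Phi(z)\in C^+\setminus\{0\}$.

For $x,y\in V$, apply (5.2) with $v=y-x$, $z=T(f(x)-f(\bar x))$ and $h=T(f(y)-f(x))$. This yields
$$\begin{aligned}u(y)-u(x)-\nabla u(x)^Tv\ \le\ &\big[p^T(f(y)-f(x)-J_f(x)v)-H(v)\big]+\nabla\theta(z)^T\big(h-TJ_f(x)v\big)\\&+\lambda|h-Jv|^2-2\mu|v|^2.\end{aligned}$$
Let $o(1)$ denote quantities that tend to zero with $|p-p_0|$ and the radius of $V$, uniformly in $x,y,\bar x\in V$. By Taylor's formula, the square bracket is $o(1)|v|^2$, while $|h-TJ_f(x)v|=O(|v|^2)$ and $|h-Jv|=o(1)|v|$. Also $\nabla\theta(z)=o(1)$. So (5.3) holds when $V$ is small and $p$ is near $p_0$.

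ii) $\Rightarrow$ i). Let $v$ and $p$ be as in the hypothesis of (5.1), with $|p|=1$, and take $\Phi$ for $\bar x=x_0$. Since $Jv\in C$, for small $t>0$ we have
$$u(x_0+tv)\ge\Phi\big(f(x_0+tv)-tJv\big)=u(x_0)+\tfrac12t^2p^TD^2f(x_0)(v,v)+o(t^2).$$
Since $p^TJv=0$, (5.3) gives $u(x_0+tv)\le u(x_0)-\mu t^2|v|^2$. Comparing the two proves (5.1).

It remains to prove completeness. As $W$ is convex, $x\prec y$ implies $u(x)<u(y)$, so each $u$ is a scalarization. Let $X\subseteq V$ be convex and $\bar x\in E(f,X)$. The convex set $J_f(\bar x)(X-\bar x)$ contains $0$ and does not meet $C^{00}$. By separation there is a unit vector $p\in C^+$ with $p^TJ_f(\bar x)(y-\bar x)\le0$ for all $y\in X$. By (5.3), $\bar x$ is the unique maximum point on $X$ of the corresponding $u$. ❑

The following variant of [2, Example 3.1] shows that $\Phi$ cannot in general be taken of class $C^2$.

**Example 5.1** Let $C=\mathbb R^3_+$ and
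$$f(x)=(x_1,\ x_2,\ x_3-x_1x_2)-\tfrac18|x|^2(1,1,1).$$
At the origin $J=I$, and (5.1) holds. Suppose that $\Phi$ is $C^2$, with $\nabla\Phi\ge0$ near $0$ and $\nabla\Phi(0)=(0,0,1)$. Then $\partial_1\Phi$ and $\partial_2\Phi$ have local minima at $0$, so the first two rows of $D^2\Phi(0)$ vanish. The second derivative of $\Phi\circ f$ at $0$ in the direction $(1,-1,0)$ is therefore $3/2$, and $\Phi\circ f$ is not concave.

**Remark 5.1** Taking $l=0$ in (4.2) shows that every $f\in\mathcal O$ satisfies (5.1) at every point of $S$. These functions thus have complete families of strongly concave scalarizations near each point of $S$, and no quasiconcave scalarization on $S$ itself.
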